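# Sensitivity of the scaling laws for noisy consensus to the edge weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the steady-state disagreement of a consensus protocol can change when each edge weight is multiplied by a number between $1$ and a fixed $\Lambda>1$. We consider lazy reversible protocols driven by uncorrelated noises of equal variance. The weighted disagreement changes by at most a constant factor. For the unweighted disagreement, we show that the worst-case factor over networks of all sizes is
$$\kappa^{\max\{1/2,\;1-1/\sqrt{\Lambda}\}+o(1)}\qquad(\kappa\to\infty),$$
where $\kappa$ bounds the ratio of the largest to the smallest stationary probability. For the corresponding formation control protocols, the worst-case factor is of order $\kappa$.

## I. Introduction

Many distributed algorithms are built on the consensus iteration, in which every agent repeatedly replaces its state by an average of nearby states. With additive noise, the iteration reads
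$$x(t+1)=Px(t)+w(t),\tag{1}$$
where $P$ is a stochastic matrix. The states then never agree, but their mean-square spread approaches a limit. A scaling law describes how this limit grows with the number of agents.

Scaling laws are derived for particular weights, such as equal weights on all neighbors, and an implementation realizes those weights only approximately. One would expect an error of one percent in the weights to affect the constant in a scaling law and nothing else. Effective resistances, spectral gaps and Kemeny constants all behave in this way.

This paper shows that the mean-square disagreement, averaged uniformly over the agents, does not. For lazy reversible protocols, we find the exact exponent of its worst-case sensitivity.

### A. Literature review

For symmetric $P$, Xiao, Boyd and Kim [2] expressed the disagreement through eigenvalues. Bamieh et al. [3] found its growth on lattices. Lovisari, Garin and Zampieri [4] bounded it for reversible $P$ by effective resistances, and [5] extends such bounds to nonreversible matrices.

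The closest work is that of Jadbabaie and Olshevsky [1]. For reversible $P$ with stationary distribution $\pi$, they gave a hitting-time formula for the $\pi$-weighted disagreement, recently applied to scale-free networks in [6]. Their formula determines the unweighted disagreement within a factor $\pi_{\max}/\pi_{\min}$, improving on the fourth power of this ratio obtained from [4]. It follows that a bounded change of the weights costs at most a factor $O(\pi_{\max}/\pi_{\min})$. We know of no better upper bound in the literature, and of no example where the factor is unbounded.

Perturbations of consensus networks have been studied for their effect on stability [7] and on $\pi$ [8]. Our question is closer to the one Ding and Peres [9] studied for mixing times; see also [10]. There the change is at most logarithmic in $1/\pi_{\min}$, whereas here it is polynomial.

Our proof borrows two techniques. The first is Agmon's method of exponential weights [11], [12], with a Hardy inequality built from two positive supersolutions as in [13]. The second is pivoted Cholesky approximation, analyzed through a trace potential in the spirit of [15], [16]. An exponent of the form $1/\sqrt\Lambda$ is also familiar from the regularity theory of planar elliptic equations [14].

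### B. Our contributions

All our statements about (1) concern lazy reversible matrices and uncorrelated noises of equal variance.

Our main result is that multiplying the weights by numbers in $[1,\Lambda]$ changes the unweighted disagreement, in the worst case, by a power of $\pi_{\max}/\pi_{\min}$ with exponent $\max\{1/2,1-1/\sqrt\Lambda\}$. Thus an error of one percent has the same exponent as an error by a factor of four. Beyond four, a second mechanism takes over.

It follows that no estimate which is itself insensitive to bounded changes of the weights can improve the power of $\pi_{\max}/\pi_{\min}$ in [1]. We also exhibit a graph on which reweighting one edge changes the disagreement of simple averaging from $O(n^{1/3})$ to $\Omega(n^{2/3})$. Finally, we show that for formation control the exponent is $1$ for every $\Lambda>1$.

### C. The organization of this paper

Section II states the main theorem and proves the upper bound. Section III constructs the examples that give the lower bound. Section IV treats formation control, and Section V concludes.

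## II. Sensitivity of asymptotic disagreement

Let $V=\{1,\dots,n\}$ with $n\ge2$. Let $c_{ij}=c_{ji}\ge0$ be the weights of a connected graph on $V$, self-loops included, and put $P_{ij}=c_{ij}/\sum_l c_{il}$. Every irreducible reversible matrix has this form. *All matrices used in (1) are assumed to be of this form and lazy, meaning $P_{ii}\ge1/2$. The noise is i.i.d. in time, with mean zero and covariance $I$.*

Write $D={\rm diag}(\pi)$, $J=\mathbf 1\pi^T$ and $\kappa(P)=\pi_{\max}/\pi_{\min}$. With $e(t)=(I-J)x(t)$, the weighted and unweighted steady-state disagreements are
$$\delta_{\rm ss}(P)=\lim_{t\to\infty}\sum_i\pi_i\,\mathbb E\,e_i(t)^2,\qquad \delta^{\rm uni}_{\rm ss}(P)=\lim_{t\to\infty}\frac1n\sum_i\mathbb E\,e_i(t)^2 .$$
Iterating (1) gives
$$n\,\delta^{\rm uni}_{\rm ss}(P)=\sum_{t\ge0}\|P^t-J\|_F^2.\tag{2}$$
Let $H_M(\pi\to j)$ be the expected time for the chain $M$, started from $\pi$, to hit $j$. Theorem 1 of [1], applied with noise at node $j$ only, says that
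$$\sum_{t\ge0}\sum_i\pi_i(P^t_{ij}-\pi_j)^2=\pi_j^2H_{P^2}(\pi\to j).\tag{3}$$
The sum of (3) over $j$ is $\delta_{\rm ss}(P)$.

We call $P'$ a **$\Lambda$-perturbation** of $P$ if it comes from symmetric weights with $c_{ij}\le c'_{ij}\le\Lambda c_{ij}$ for all $i,j$. Primed quantities refer to $P'$. Define
$$S(\kappa,\Lambda)=\sup\frac{\delta^{\rm uni}_{\rm ss}(P')}{\delta^{\rm uni}_{\rm ss}(P)},$$
where the supremum is over all $n$, all lazy reversible $P$ with $\kappa(P)\le\kappa$, and all lazy $\Lambda$-perturbations $P'$ of $P$.

**Theorem 1 (The Sensitivity Exponent).** *For every fixed $\Lambda>1$,*
$$\lim_{\kappa\to\infty}\frac{\log S(\kappa,\Lambda)}{\log\kappa}=\max\Big\{\frac12,\;1-\frac1{\sqrt\Lambda}\Big\}.$$

The upper bound comes from an inequality that involves neither $\kappa$ nor $n$. For $U,W\subseteq V$, let
$$h_t=e^{-t(I-P)}D^{-1},\qquad \eta_{ij}=\int_0^\infty(h_t(i,j)-1)^2dt,\qquad B(U,W)=\sum_{i\in U,\,j\in W}\pi_i\pi_j\eta_{ij}.$$
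In the continuous-time version of (1), $B(U,W)$ is the weighted disagreement produced on $U$ by independent noises of intensity $1/\pi_j$ at the nodes $j\in W$.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le1$ be the eigenvalues of $I-P$, and let $K=\sum_{l\ge2}1/\lambda_l$ be the Kemeny constant.

**Theorem 2 (Hölder Stability of Noise Transmission).** *Let $0<\alpha<\min\{1/2,1/\sqrt\Lambda\}$. There is $C=C(\alpha,\Lambda)$ such that, for every $P$, every $\Lambda$-perturbation $P'$ of $P$, and all $U,W\subseteq V$,*
$$B'(U,W)\le C\,B(U,W)^\alpha K^{1-\alpha}.$$

### A. Proof of Theorem 2 and of the upper bound in Theorem 1

Here is the plan. The unweighted disagreement can be much larger than $K/n$ only if noise passes from nodes with large $\pi_j$ to nodes with small $\pi_i$. This transmission may be weak because the nodes are far apart. It may also be weak by cancellation, because $h_t(i,j)$ reaches $1$ early and stays there.

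Lemma 3 controls the first effect, with exponent $1/\sqrt\Lambda$. In the second case many walks travel quickly between the two sets, which constrains their energies. Lemmas 4 and 5 turn this constraint into the exponent $1/2$. These are estimates for a single pair of test vectors, and Lemmas 6 and 7 convert them into a bound on a sum of squares.

Throughout, $\alpha$ is as in Theorem 2, and $C$ denotes constants that depend only on $\alpha$ and $\Lambda$. The sign $\le$ between matrices is entrywise, and $\preceq$ is the semidefinite order.

Let $\phi_l$ be eigenvectors of $I-P$, orthonormal with respect to $\pi$. Then $h_t-\mathbf{11}^T=\sum_{l\ge2}e^{-t\lambda_l}\phi_l\phi_l^T$, and for any scalars $a_l$,
$$\sum_{i,j}\pi_i\pi_j\Big|\sum_l a_l\phi_l(i)\phi_l(j)\Big|^2=\sum_l|a_l|^2.\tag{4}$$
In particular $B(V,V)=K/2$.

Let $L=D(I-P)$, the Laplacian with conductances $\pi_iP_{ij}$. With $\theta=\sum c_{ij}/\sum c'_{ij}\in[1/\Lambda,1]$,
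$$\theta\pi_iP_{ij}\le\pi_i'P'_{ij}\le\theta\Lambda\pi_iP_{ij},\qquad \theta\pi_i\le\pi_i'\le\theta\Lambda\pi_i.\tag{5}$$
Hence $\kappa(P')\le\Lambda\kappa(P)$ and, by the Courant–Fischer theorem, $K'\le\Lambda K$.

**Lemma 3 (Comparison of Green's Functions).** *Let $A$ be symmetric with*
$$x^TAx=\sum_{i<j}a_{ij}(x_i-x_j)^2+\sum_ia_ix_i^2,$$
*where $a_i>0$ and the $a_{ij}=a_{ji}\ge0$ form a connected graph. Obtain $A'$ by multiplying each coefficient by a number in $[1,\Lambda]$. Then $G=A^{-1}$ and $G'=A'^{-1}$ satisfy, for all vectors $\mu,\nu\ge0$,*
$$\mu^TG'\nu\le\frac{(\mu^TG\nu)^\alpha\,(\mu^TG\mu\cdot\nu^TG\nu)^{(1-\alpha)/2}}{1-\alpha^2\Lambda}.$$

*Proof.* Assume $\mu,\nu\ne0$. The entries of $G$ are positive, so $f=G\mu$ and $g=G\nu$ are positive. Put $H={\rm diag}(\sqrt{f_i/g_i})$ and $s_{ij}=\log(H_{ii}/H_{jj})$.

The symmetric part of $H^{-1}AH$ is $A-F$, where $F_{ij}=a_{ij}(\cosh s_{ij}-1)$ and $F_{ii}=0$. It has nonpositive off-diagonal entries, and it maps the positive vector $\sqrt{fg}$ to $(H^{-1}\mu+H\nu)/2\ge0$. Multiplying it on both sides by ${\rm diag}(\sqrt{fg})$ therefore gives a diagonally dominant matrix. So $F\preceq A$.

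The symmetric part of $X=H^{-\alpha}A'H^\alpha$ is similarly $A'-F'$. Since $\cosh\alpha s-1\le\alpha^2(\cosh s-1)$, we have $0\le F'\le\alpha^2\Lambda F$. Taking absolute values entrywise,
$$x^TF'x\le\alpha^2\Lambda\,|x|^TA|x|\le\alpha^2\Lambda\,x^TAx .$$
Thus $x^TXx\ge(1-\alpha^2\Lambda)x^TAx$. Setting $x=X^{-1}q$ and using Cauchy–Schwarz twice gives, for all $p,q$,
$$p^TX^{-1}q\le(1-\alpha^2\Lambda)^{-1}(p^TGp\cdot q^TGq)^{1/2}.$$

Choose $p=H^\alpha\nu$ and $q=H^{-\alpha}\mu$, so that the left side is $\mu^TG'\nu$. The inequality $2H_{ii}^{-\alpha}H_{jj}^{-\alpha}\le H_{ii}^{-2\alpha}+H_{jj}^{-2\alpha}$ and Hölder's inequality give
$$q^TGq\le\sum_i\mu_i\,g_i^\alpha f_i^{1-\alpha}\le(\mu^TG\nu)^\alpha(\mu^TG\mu)^{1-\alpha}.$$
The same bound holds for $p$, with $\mu$ and $\nu$ exchanged. ∎

For $T>0$ define
$$G_T=(D+TL)^{-1}=\int_0^\infty e^{-u}h_{Tu}\,du,\qquad Z_T=G_T-\mathbf{11}^T .$$
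Then $0\preceq Z_T\preceq G_T\preceq D^{-1}$, and Cauchy–Schwarz gives
$$|Z_T(i,j)|\le\sqrt{\eta_{ij}/T}.\tag{6}$$

**Lemma 4 (Two Energy Inequalities).** *(a) For all $\tau>0$ and all $x$,*
$$\sum_{i,j}\pi_i\pi_jG_\tau(i,j)(x_i-x_j)^2\le2\tau\,x^TLx.$$
*(b) Let $\tau=\rho T$ with $0<\rho\le1/2$. If $\mu,\nu\ge0$, $f=G_T\mu$ and $g=G_T\nu$, then*
$$\sum_{i,j}\pi_i\pi_jG_\tau(i,j)\,(f_i-g_i)_+(g_j-f_j)_+\le4\rho\,\mu^TG_T\nu.$$

*Proof.* The left side of (a) is $2x^T(D-DG_\tau D)x$, and $1-(1+\tau\lambda)^{-1}\le\tau\lambda$.

For (b), use the resolvent identity $G_T=\rho G_\tau+(1-\rho)G_\tau DG_T$. It shows that $Q=D-(1-\rho)DG_\tau D\succeq0$ satisfies $Qf=\rho DG_\tau\mu\ge0$. Likewise $Qg\ge0$, and
$$f^TQg=\rho\,\mu^TG_\tau DG_T\nu\le\frac\rho{1-\rho}\,\mu^TG_T\nu .$$
Let $z=\min(f,g)$. The vectors $f-z$ and $g-z$ have disjoint supports, so $1-\rho$ times the left side of (b) equals
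$$-(f-z)^TQ(g-z)=-f^TQg+z^TQf+z^TQg-z^TQz\le f^TQg.$$
The last step uses $z^TQf\le g^TQf$ and $z^TQg\le f^TQg$. ∎

**A smoothed kernel.** For an integer $k\ge2$ to be chosen later, put
$$M_T=\big(I+\tfrac Tk(I-P')\big)^{-k}D'^{-1},\qquad Y_T=M_T-\mathbf{11}^T .$$
These matrices satisfy
$$0\le M_T\le3k\,G'_T,\qquad 0\preceq Y_T\preceq Z'_T.\tag{7}$$
For the first claim, let $Q=(I+\frac Tk(I-P'))^{-1}\ge0$ and keep the term $l=k$ in the identity $G'_TD'=\frac1k\sum_{l\ge1}(1-\frac1k)^{l-1}Q^l$. The second follows from $(1+x/k)^k\ge1+x$.

For $\mu,\nu\ge0$ write
$$|\mu|=\sum_i\mu_i,\qquad\|\mu\|^2=\sum_i\mu_i^2/\pi_i,\qquad\varepsilon(\mu,\nu)=\sum_{i,j}\mu_i\nu_j\sqrt{\eta_{ij}/T}.$$

**Lemma 5 (Comparison of Centered Kernels).** *For all $T>0$ and $\mu,\nu\ge0$,*
$$|\mu^TY_T\nu|\le Ck\,\varepsilon(\mu,\nu)^\alpha(\|\mu\|\|\nu\|)^{1-\alpha}.$$

*Proof.* Drop the subscript $T$ and fix $\varepsilon_0>0$. Call a nonnegative pair $(\mu,\nu)$ *admissible* if $\|\mu\|\|\nu\|\le1$ and $\varepsilon(\mu,\nu)\le\varepsilon_0$. Its *mass* is $m=|\mu||\nu|\le1$. By homogeneity, it suffices to prove the bound $Ck\varepsilon_0^\alpha$ for admissible pairs. Lemma 3 and (5)–(7) give
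$$|\mu^TY\nu|\le m+Ck(m+\varepsilon_0)^\alpha(\mu^TG\mu\cdot\nu^TG\nu)^{(1-\alpha)/2}.\tag{8}$$
The last factor is at most $1$, so (8) suffices when $m=O(\varepsilon_0)$. In particular we may assume $\varepsilon_0<1$.

Fix $\gamma\in(0,1/2)$. For now, constants may also depend on $\gamma$.

*Claim. For every admissible pair, there are restrictions $\mu_0,\nu_0$ of $\mu,\nu$ to subsets of $V$ with*
$$|\mu_0|\ge(1-\gamma)|\mu|,\qquad|\nu_0|\ge(1-\gamma)|\nu|,\qquad|\mu_0^TY\nu_0|\le Ck\varepsilon_0^\alpha .$$

Assume $m>0$ and define $\rho$ by $\sqrt\rho=16\varepsilon_0/(\gamma^2m)$. If $\rho>1/2$, then $m=O(\varepsilon_0)$ and no restriction is needed. So suppose $\rho\le1/2$, which implies $\varepsilon_0\le m$, and set $\tau=\rho T$.

Let $\mathbf i,\mathbf j$ be independent random nodes with laws $\mu/|\mu|$ and $\nu/|\nu|$. Call $(i,j)$ *good* if $\eta_{ij}\le\tau/4$, and *bad* otherwise. By Markov's inequality, $(\mathbf i,\mathbf j)$ is bad with probability at most $\gamma^2/8$. By (6), $G_\tau\ge1/2$ on good pairs. Cauchy–Schwarz therefore gives, for every $\varphi\ge0$,
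$$\big(\mathbb E[\varphi(\mathbf i,\mathbf j);\,{\rm good}]\big)^2\le\frac2{m^2}\sum_{i,j}\pi_i\pi_jG_\tau(i,j)\varphi(i,j)^2.\tag{9}$$

*Case 1: $m^2\le\varepsilon_0$.* Let $f=G\mu/|\mu|$ and $g=G\nu/|\nu|$. By (6),
$$\mathbb Eg_{\mathbf i}=\mathbb Ef_{\mathbf j}=\mu^TG\nu/m\le2.$$
Choose $F_1$ with $\mathbb P(f_{\mathbf i}>F_1)\le\gamma\le\mathbb P(f_{\mathbf i}\ge F_1)$, and choose $F_2$ in the same way for $g_{\mathbf j}$. We first show that
$$F_1F_2\le C\varepsilon_0^2/m^4.\tag{10}$$

Since $\varepsilon_0\ge m^2$, we may assume $\sqrt{F_1F_2}\ge8/\gamma$. The events
$$\{f_{\mathbf i}\ge F_1,\ g_{\mathbf i}\le4/\gamma\}\quad\text{and}\quad\{g_{\mathbf j}\ge F_2,\ f_{\mathbf j}\le4/\gamma\}$$
are independent, and each has probability at least $\gamma/2$. With probability at least $\gamma^2/8$, both occur and the pair is good. In that event, with $s=(F_2/F_1)^{1/4}$,
$$sf_{\mathbf i}-g_{\mathbf i}/s\ge sF_1/2,\qquad g_{\mathbf j}/s-sf_{\mathbf j}\ge F_2/(2s).$$
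Apply (9) with $\varphi(i,j)^2=(sf_i-g_i/s)_+(g_j/s-sf_j)_+$, and then apply Lemma 4(b) to $sf$ and $g/s$. This gives $(\gamma^2/8)^2F_1F_2/4\le16\rho/m^2$, which is (10).

Restrict $\mu$ to $\{f\le F_1\}$ and $\nu$ to $\{g\le F_2\}$. Then
$$\mu_0^TG\mu_0\cdot\nu_0^TG\nu_0\le m^2F_1F_2\le C(\varepsilon_0/m)^2.$$
By (8),
$$|\mu_0^TY\nu_0|\le m+Ck\,m^\alpha(\varepsilon_0/m)^{1-\alpha}\le Ck\varepsilon_0^\alpha,$$
because $\varepsilon_0\le m\le\sqrt{\varepsilon_0}$ and $\alpha\le1/2$.

*Case 2: $m^2>\varepsilon_0$.* Restrict $\mu$ to the set $U_0$ of nodes $i$ for which $(i,\mathbf j)$ is bad with probability at most $1/4$. Restrict $\nu$ to the analogous set $W_0$. Each restriction loses at most a fraction $\gamma^2/2$ of the total. Put $p=\mu_0/|\mu_0|$ and $q=\nu_0/|\nu_0|$.

Let $\mathcal N(x)^2={\rm Var}_\pi(x)+Tx^TLx$. We have $Z\pi=0$, and the eigenvector expansion gives
$$(y^TZy)^{1/2}=\max\{y^Tx:\mathcal N(x)\le1\}\quad\text{whenever }\mathbf 1^Ty=0.\tag{11}$$
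Fix $x$ with $\mathcal N(x)\le1$. By (9) and Lemma 4(a),
$$\mathbb E[\,|x_{\mathbf i}-x_{\mathbf j}|;\,{\rm good}]\le\xi:=2\sqrt\rho/m\le C\varepsilon_0/m^2.$$

Let $a_1,a_2$ be medians of $x_{\mathbf i},x_{\mathbf j}$. For $i\in U_0$, with probability at least $1/4$ the pair $(i,\mathbf j)$ is good and $|x_i-x_{\mathbf j}|\ge|x_i-a_2|$. Hence $\sum_ip_i|x_i-a_2|\le8\xi$. Similarly $\sum_jq_j|x_j-a_1|\le8\xi$. With probability at least $1/8$, the pair $(\mathbf i,\mathbf j)$ is good and $|x_{\mathbf i}-x_{\mathbf j}|\ge|a_1-a_2|$. So $|a_1-a_2|\le8\xi$.

Together these bounds give $(p-q)^Tx\le24\xi$. Also $|p^TZq|\le4\varepsilon_0/m$ by (6). It follows from (11) that
$$p^TZp+q^TZq\le\zeta^2:=(24\xi)^2+8\varepsilon_0/m .$$

We now transfer this bound to $Z'$. The vector with entries $|x_i-a_2|$ also has $\mathcal N\le1$. So (11), with $y=\pi-p$, gives $\sum_i\pi_i|x_i-a_2|\le8\xi+\zeta$. Since $\pi'\le\Lambda\pi$, we obtain $|(p-\pi')^Tx|\le C\zeta$. By (5), $\mathcal N\le\sqrt\Lambda\,\mathcal N'$, and therefore (11) for $P'$ yields $p^TZ'p\le C\zeta^2$. The same argument applies to $q$. By (7),
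$$|\mu_0^TY\nu_0|\le Cm\zeta^2\le C(\varepsilon_0^2/m^3+\varepsilon_0)\le C\sqrt{\varepsilon_0}.$$
This proves the claim.

To finish, write
$$\mu^TY\nu=\mu_0^TY\nu_0+(\mu-\mu_0)^TY\nu+\mu_0^TY(\nu-\nu_0).$$
The last two pairs are admissible and have mass at most $\gamma m$. Repeat this decomposition for $\ell=\lceil\log\varepsilon_0/\log\gamma\rceil$ rounds. The remaining pairs then have mass at most $\varepsilon_0$. There are at most $2^{\ell+1}$ terms in all, each bounded by $Ck\varepsilon_0^\alpha$.

This proves the lemma with exponent $\alpha-\log2/\log(1/\gamma)$. Starting from a slightly larger $\alpha$ and choosing $\gamma$ accordingly gives the stated exponent. ∎

**Lemma 6 (Nonnegative Low-Rank Approximation).** *Let $N=1+kK'/T$. Then $M_T=\sum_lu_lv_l^T+R$, with at most $7k^2N$ terms, where $u_l,v_l\ge0$ and*
$$u_l^TLu_l,\ v_l^TLv_l\le Ck/T,\qquad\sum_{i,j}\pi_i\pi_jR_{ij}^2\le C4^{-k}N.$$

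*Proof.* Let $A=D'+\frac TkL'$. For $O\subseteq V$, let $G^O\ge0$ be the inverse of the principal submatrix of $A$ on $V\setminus O$, padded with zeros. Then $G^OAG^O=G^O$. For $x\notin O$, the Schur complement formula gives
$$G^{O\cup\{x\}}=G^O-gg^T,\qquad g=G^O(\cdot,x)/\sqrt{G^O(x,x)}\ge0,\qquad g^TAg=1.$$

Let $Q=D'^{1/2}G^OD'^{1/2}$. Then $0\preceq Q\preceq I$ and ${\rm Tr}\,Q\le N$, since this holds for $O=\emptyset$ and $Q$ decreases as $O$ grows. Adding $x$ to $O$ replaces $Q$ by $Q^{1/2}\Pi Q^{1/2}$, where $\Pi$ projects onto the orthogonal complement of column $x$ of $Q^{1/2}$. The new matrix has the spectrum of $\Pi Q\Pi$. By Jensen's inequality in an eigenbasis of $\Pi Q\Pi$,
$${\rm Tr}(\Pi Q\Pi)^{2k}\le{\rm Tr}(\Pi Q^{2k}\Pi)={\rm Tr}\,Q^{2k}-(Q^{2k+1})_{xx}/Q_{xx}.$$

For some $x\notin O$, the last quotient is at least ${\rm Tr}\,Q^{2k+1}/N$. Moreover $\lambda^{2k}\le2\lambda^{2k+1}+2\cdot4^{-k}\lambda$ for $\lambda\ge0$. So, as long as ${\rm Tr}\,Q^{2k}\ge4^{1-k}N$, we have ${\rm Tr}\,Q^{2k+1}\ge\frac14{\rm Tr}\,Q^{2k}$, and adding a suitable node multiplies ${\rm Tr}\,Q^{2k}$ by at most $1-1/(4N)$. We thus reach a set with $|O|\le7kN$ and ${\rm Tr}\,Q^{2k}<4^{1-k}N$.

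Put $R=G^O(D'G^O)^{k-1}$. It obeys the required bound because $D'^{1/2}RD'^{1/2}=Q^k$. Telescoping gives
$$M_T-R=\sum_{j=0}^{k-1}(G^OD')^j\,(G^\emptyset-G^O)\,(D'G^\emptyset)^{k-1-j}.$$
The middle factor is a sum of $|O|$ matrices $gg^T$. We therefore take $u=(G^OD')^jg$ and $v=(G^\emptyset D')^{k-1-j}g$.

For every set $O$, the map $y\mapsto G^OD'y$ does not increase $y^TAy$, because $y^TD'G^OD'y\le y^TD'y\le y^TAy$. So $u^TAu\le1$ and $v^TAv\le1$, and (5) completes the proof. ∎

Now fix nonempty sets $U,W$. For matrices, write
$$\langle X,X'\rangle=\sum_{i\in U,\,j\in W}\pi_i\pi_jX_{ij}X'_{ij},$$
and let $\|X\|_\square$ be the corresponding norm.

**Lemma 7 (Estimate at One Time Scale).** *With $b=B(U,W)/T$ and $N=1+kK'/T$,*
$$\|Y_T\|_\square^2\le C\big(k^4b^\alpha N^{1-\alpha}+k^2\sqrt{bN}+4^{-k}N\big).$$

*Proof.* Apply Lemma 6, and put $r=7k^2N$ and
$$Y^0=Y_T-R=\sum_lu_lv_l^T-\mathbf{11}^T.$$
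Define a pseudometric on $V$ by
$$d(i,j)^2=\sum_l\big[(u_l(i)-u_l(j))^2+(v_l(i)-v_l(j))^2\big].$$
For any $\tau>0$, the pairs in $U\times W$ with $\eta_{ij}>\tau/4$ have total weight $\sum\pi_i\pi_j$ at most $4bT/\tau$. On the other pairs $G_\tau\ge1/2$, so Lemma 4(a) bounds their contribution to $\sum\pi_i\pi_jd(i,j)^2$ by $C\tau rk/T$. Optimizing over $\tau$,
$$\sum_{U\times W}\pi_i\pi_j\min\{1,d(i,j)^2\}\le C\sqrt{kbr}.\tag{12}$$

Choose $(i_0,j_0)\in U\times W$, and put $\bar u_l=u_l-u_l(i_0)\mathbf 1$ and $\bar v_l=v_l-v_l(j_0)\mathbf 1$. Then
$$Y^0_{ij}=\sum_l\bar u_l(i)\bar v_l(j)+Y^0_{ij_0}+Y^0_{i_0j}-Y^0_{i_0j_0}.\tag{13}$$
This writes $Y^0$ as a sum of at most $r+3$ matrices $X_l$ of rank at most one. Let $X=\sum_l|X_l|$, with entrywise absolute values. We show that $X$ is not much larger than $Y^0$.

Fix $(i,j)$. Let $\sigma$ be the sum of $|Y^0|$ over the four pairs in $\{i,i_0\}\times\{j,j_0\}$, and let $\sigma_*$ be the sum of $\min\{1,d^2\}$ over the same pairs. Nonnegativity of $u_l,v_l$ gives
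$$\sum_l(\bar u_l(i)\bar v_l(j))_-\le\sum_l\big[u_l(i)v_l(j_0)+u_l(i_0)v_l(j)\big]\le2+\sigma.$$
The left side is also at most $\frac12d(i,i_0)^2+\frac12d(j,j_0)^2$. By the triangle inequality, this is at most twice the sum of $d^2$ over the four pairs. The left side is therefore at most $\sigma+2\sigma_*$, and (13) yields $X_{ij}\le4(\sigma+\sigma_*)$.

Average over $(i_0,j_0)$ with probabilities proportional to $\pi_{i_0}\pi_{j_0}$. By (12), some choice satisfies
$$\|X\|_\square^2\le C\big(\|Y^0\|_\square^2+\sqrt{kbr}\big).\tag{14}$$

Let $\Xi_{ij}=\sqrt{\eta_{ij}/T}$, so that $\|\Xi\|_\square^2=b$. If $X_l=yz^T$, apply Lemma 5 to the positive and negative parts of the vectors $(\pi_iy_i)_{i\in U}$ and $(\pi_jz_j)_{j\in W}$, extended by zero. This gives
$$|\langle X_l,Y_T\rangle|\le Ck\,\langle|X_l|,\Xi\rangle^\alpha\|X_l\|_\square^{1-\alpha}.$$
The matrices $|X_l|$ have nonnegative inner products, so $\sum_l\|X_l\|_\square\le\sqrt{r+3}\,\|X\|_\square$. Also $\sum_l\langle|X_l|,\Xi\rangle\le\sqrt b\,\|X\|_\square$. By Hölder's inequality,
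$$\|Y^0\|_\square^2=\langle Y^0,Y_T-R\rangle\le Ck\,b^{\alpha/2}r^{(1-\alpha)/2}\|X\|_\square+\|Y^0\|_\square\|R\|_\square.$$
Inserting (14) and rearranging,
$$\|Y^0\|_\square^2\le C\big(k^2b^\alpha r^{1-\alpha}+\sqrt{kbr}+\|R\|_\square^2\big).$$
The lemma follows. ∎

**Proof of Theorem 2.** Put $\beta=B(U,W)/K\in(0,1/2]$ and $k=1+\lceil\log^2(1/\beta)\rceil$. Note that $4^{-k}\le\beta$. We first show that the smoothing loses little:
$$B'(U,W)\le C\int_0^\infty\|Y_T\|_\square^2\,dT+C\beta K.\tag{15}$$

Take Mellin transforms $\int_0^\infty f(t)t^{z-1}dt$ at $z=\frac12+\mathrm is$. With $F(z)=\sum_{l\ge2}(\lambda'_l)^{-z}\phi'_l\phi_l'^T$, the transforms of $h'_t-\mathbf{11}^T$ and of $Y_t$ are
$$\Gamma(z)F(z)\qquad\text{and}\qquad\frac{k^z\Gamma(k-z)}{\Gamma(k)}\,\Gamma(z)F(z).$$
By the product formula for $\Gamma$ and its log-convexity,
$$\Big|\frac{k^z\Gamma(k-z)}{\Gamma(k)}\Big|^2=\frac{k\,\Gamma(k-\frac12)^2}{\Gamma(k)^2}\prod_{j\ge0}\Big(1+\frac{s^2}{(k-\frac12+j)^2}\Big)^{-1}\ge e^{-s^2/(k-1)}.$$
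Apply Plancherel's theorem to $\int_0^\infty\|h'_t-\mathbf{11}^T\|_\square^2\,dt$, which is at least $\Lambda^{-2}B'(U,W)$. The frequencies $|s|\le\sqrt{k-1}$ contribute at most the first term of (15). The others contribute at most $C\beta K$, because $|\Gamma(z)|^2\le Ce^{-|s|}$ and $\|F(z)\|_\square^2\le CK$ by (4) and (5). This proves (15).

We split the integral in (15) into three ranges.

*Large times, $T\ge kK'$.* Since $K'\lambda'_l\ge1$, identity (4) bounds the contribution by
$$C\sum_{l\ge2}\int_{kK'}^\infty(1+T\lambda'_l/k)^{-2k}\,dT\le C4^{-k}K'\le C\beta K.$$

*Intermediate times, $\beta K\le T\le kK'$.* Here $N\le CkK/T$ and $b=\beta K/T$. Lemma 7 gives $\|Y_T\|_\square^2\le Ck^5\beta^\alpha K/T$. The contribution is at most $Ck^6\beta^\alpha K$.

*Small times, $T\le T_0:=\beta K$.* Let $\tilde L=L'/\theta$ and $\tilde h_t=e^{-tD^{-1}\tilde L}D^{-1}$. Lowering the coefficients $a_i$ in a matrix of the type in Lemma 3 increases its inverse entrywise. So (5) and (7) give
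$$M_T\le Ck(D+T\tilde L)^{-1}\le Ck\int_0^\infty e^{-u/2}\,e^{-Tu/(2T_0)}\,\tilde h_{Tu}\,du .$$
By Minkowski's integral inequality,
$$\int_0^{T_0}\|Y_T\|_\square^2\,dT\le2T_0+Ck^2\int_0^\infty e^{-t/T_0}\|\tilde h_t\|_\square^2\,dt .$$

The last integral is a Green's function on $V\times V$. It equals $\mu^T\tilde A^{-1}\nu$, where
$$\tilde A=T_0^{-1}D\otimes D+\tilde L\otimes D+D\otimes\tilde L,$$
and $\mu$ and $\nu$ put mass $\pi_i$ on $(i,i)$ for $i\in U$ and $i\in W$, respectively. Define $A$ in the same way from $L$. By (5), Lemma 3 applies to $A$ and $\tilde A$. The inequality $h^2\le2(h-1)^2+2$ gives
$$\mu^TA^{-1}\nu\le4\beta K,\qquad\mu^TA^{-1}\mu\le2K,\qquad\nu^TA^{-1}\nu\le2K.$$
So this range contributes at most $Ck^2\beta^\alpha K$.

Altogether $B'(U,W)\le Ck^6\beta^\alpha K$. Since $k$ is polylogarithmic in $1/\beta$, using this bound with a slightly larger $\alpha$ proves the theorem. ∎

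**Proof of the upper bound in Theorem 1.** Let $\kappa(P)\le\kappa$ and put
$$\Delta=\int_0^\infty\|e^{-t(I-P)}-J\|_F^2\,dt=\sum_{i,j}\pi_j^2\eta_{ij}.$$
Since $\eta$ is symmetric, $\Delta\ge B(V,V)=K/2\ge n/4$.

The matrix $e^{-t(I-P)}$ is the average of the powers $P^j$ with weights $e^{-t}t^j/j!$, each of which integrates to $1$ over $t$. Jensen's inequality and (2) therefore give $\Delta\le n\delta^{\rm uni}_{\rm ss}(P)$.

For the reverse comparison, note that $|(1-\lambda)^{\lfloor t\rfloor}-e^{-t\lambda}|\le C/t$ for $0\le\lambda\le1$. By (4) and stochasticity,
$$\|P'^{\lfloor t\rfloor}-e^{-t(I-P')}\|_F^2\le n\min\{2,\,C\kappa/t^2\}.$$
Integrating gives $n\delta^{\rm uni}_{\rm ss}(P')\le2\Delta'+C\sqrt\kappa\,\Delta$.

It remains to bound $\Delta'$. Partition $V$ into at most $1+\log_2\kappa$ sets
$$V_a=\{i:2^a\le\pi_i/\pi_{\min}<2^{a+1}\}.$$
For nonempty $V_a,V_b$, let $\omega=2^{b-a}\le\kappa$. On $V_a\times V_b$ we have $\omega/2\le\pi_j/\pi_i\le2\omega$, so $B(V_a,V_b)\le2\Delta/\omega$. By Theorem 2, this block contributes to $\Delta'$ at most
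$$C\omega B'(V_a,V_b)\le C\omega^{1-\alpha}\Delta.$$
Hence $S(\kappa,\Lambda)\le C(1+\log_2\kappa)^2\kappa^{1-\alpha}$ for every positive $\alpha<\min\{1/2,1/\sqrt\Lambda\}$. ∎

### B. Consequences for hitting-time and resistance bounds

Call a positive function $F$ of lazy reversible matrices *robust* if $F(P')\le C_\Lambda F(P)$ for all $\Lambda$-perturbations, with $C_\Lambda$ depending only on $\Lambda$. Examples are $K$, $\pi_{\min}$, $\pi_{\max}$ and the average effective resistance.

The weighted disagreement is also robust. Indeed, $H_P(\pi\to j)=\pi^TG^j\pi$, where $G^j\ge0$ is the inverse of $L$ with row and column $j$ deleted, padded with zeros. Thus (5) gives $H_{P'}(\pi'\to j)\le\Lambda^2H_P(\pi\to j)$. Laziness gives $L\preceq D(I-P^2)\preceq2L$, so
$$\tfrac12H_P(\pi\to j)\le H_{P^2}(\pi\to j)\le H_P(\pi\to j).\tag{16}$$
By (3), $\delta_{\rm ss}(P')\le2\Lambda^4\delta_{\rm ss}(P)$.

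The bounds of [1] take the form $F\le\delta^{\rm uni}_{\rm ss}\le\kappa(P)F$, with the robust function $F=\delta_{\rm ss}/(n\pi_{\max})$. No robust function achieves a smaller power.

**Corollary 8 (The Limit of Robust Estimates).** *Suppose $F$ is robust and, for some constants $C_0$ and $\gamma\ge0$,*
$$F(P)\le\delta^{\rm uni}_{\rm ss}(P)\le C_0\,\kappa(P)^\gamma F(P)$$
*for all lazy reversible $P$. Then $\gamma\ge1$.*

*Proof.* The hypothesis gives $S(\kappa,\Lambda)=O(\kappa^\gamma)$ for each $\Lambda$. Let $\Lambda\to\infty$ in Theorem 1. ∎

## III. Examples

The first two examples prove the lower bound in Theorem 1. The third shows the same phenomenon under simple averaging. Implied constants may depend on $\Lambda$.

**Preliminary observations.** Start from a connected graph, the *skeleton*, with masses $m_a>0$ at its nodes and conductances $g_{ab}$ on its edges. Let $\hat L$ be its Laplacian, $\hat D={\rm diag}(m_a)$ and $A=\hat D^{-1/2}\hat L\hat D^{-1/2}$. Let $\Pi$ be the orthogonal projection onto $\ker A$, and put
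$$b_{ab}=\int_0^\infty(e^{-tA}-\Pi)_{ab}^2\,dt.$$

Replace each node $a$ by a group of $n_a$ agents. For $i$ in group $a$ and $j$ in group $b$, set
$$c_{ij}=\frac{\epsilon g_{ab}}{n_an_b}\quad(a\ne b),\qquad c_{ij}=\frac{m_a}{3n_a^2}+\frac{2m_a}{3n_a}1_{\{i=j\}}\quad(a=b).$$
Multiplying the $g_{ab}$ by numbers in $[1,\Lambda]$ gives a $\Lambda$-perturbation. Both matrices are lazy when $\epsilon$ is small.

The vectors that sum to zero on each group form an invariant subspace of $P$. On it $P$ has Euclidean norm at most $2/3$, so this subspace contributes $O(n)$ to (2). Its orthogonal complement consists of the vectors that are constant on groups. There $P$ acts as $I-\epsilon\hat D^{-1}\hat L+O(\epsilon^2)$. Passing to the limit in (2),
$$\lim_{\epsilon\to0}\epsilon\,n\,\delta^{\rm uni}_{\rm ss}(P)=\Phi:=\sum_{a,b}\frac{p_b}{p_a}\,b_{ab},\qquad p_a=\frac{m_a}{n_a}.$$
Also $\kappa(P)\to p_{\max}/p_{\min}$. Up to scaling, any positive vector $p$ can be approximated by choosing the group sizes. Hence, for every positive $p$,
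$$S(2p_{\max}/p_{\min},\Lambda)\ge\Phi'/\Phi.\tag{17}$$

**Three groups on a line.** Take a path on three nodes with masses $(1,m,1)$ and conductances $(1,1)$, and let $p=(m^{-2},1,m^{-2})$ with $m$ small. The nonzero eigenvalues of $A$ are $1$ and $1+2/m$, with unit eigenvectors
$$\frac{(1,0,-1)}{\sqrt2}\qquad\text{and}\qquad\frac{(1,-2/\sqrt m,1)}{\sqrt{2+4/m}}.$$
The slow mode vanishes at the middle node. Consequently $b_{21}=b_{23}\le m^2/16$. Since $\sum_{a,b}b_{ab}\le1$, we get $\Phi\le9/8$.

Change the conductances to $(1,\Lambda)$. The eigenvectors of $\hat D^{-1}\hat L'$ with nonzero eigenvalue $\lambda$ satisfy
$$f_1-f_2=\lambda f_1,\qquad\Lambda(f_3-f_2)=\lambda f_3,\qquad f_1+mf_2+f_3=0.$$
As $m\to0$, one eigenvalue has order $1/m$. The other tends to $1+s$, with eigenvector tending to $(-1,s,1)$, where $s=(\Lambda-1)/(\Lambda+1)>0$. So for every $t>0$,
$$m^{-1/2}(e^{-tA'}-\Pi)_{23}\to\tfrac s2\,e^{-(1+s)t}.$$
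By Fatou's lemma $b'_{23}=\Omega(m)$, and hence $\Phi'=\Omega(1/m)$. Now (17) gives $S(\kappa,\Lambda)=\Omega(\sqrt\kappa)$.

**A line attached to a hub.** Take a path $1,\dots,\ell$ with unit masses and conductance $g$ on each edge. Join every node to a hub $0$ by a unit conductance, and let the mass of the hub tend to infinity. The $b_{ab}$ involving the hub tend to zero. The others tend to $\int_0^\infty(e^{-tA_0})_{ab}^2\,dt$, where $A_0=I+gL_0$ and $L_0$ is the Laplacian of the unweighted path. The perturbation replaces $g$ by $\Lambda g$.

Fix $s\in(0,1)$ and define $\omega,\omega'>0$ by
$$2g(\cosh\omega-1)=1-s,\qquad2\Lambda g(\cosh\omega'-1)=1+s.$$
Take $p_a=e^{2\omega a}$ for $0\le a\le\ell$, and let $H={\rm diag}(e^{\omega a})_{a=1}^\ell$. The symmetric part of $H^{-1}A_0H$ is $A_0$ minus $g(\cosh\omega-1)$ times the adjacency matrix of the path. It is therefore at least $sI$, and in the limit
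$$\Phi=\int_0^\infty\|H^{-1}e^{-tA_0}H\|_F^2\,dt\le\frac{\ell}{2s}.$$

For the perturbed network, put $y_a=\cosh((a-\frac12)\omega')$. The vector $(A_0'+sI)y$ vanishes except at $\ell$, where it equals $\Lambda g(y_{\ell+1}-y_\ell)$. Thus
$$(A'_0+sI)^{-1}_{1\ell}\ge c_0e^{-\omega'\ell},$$
with $c_0>0$ independent of $\ell$. The left side is $\int_0^\infty e^{-st}(e^{-tA_0'})_{1\ell}\,dt$, so Cauchy–Schwarz gives $b'_{1\ell}\ge2sc_0^2e^{-2\omega'\ell}$. By (17),
$$S(2e^{2\omega\ell},\Lambda)\ge c_1\,\ell^{-1}e^{2(\omega-\omega')\ell},$$
with $c_1>0$ independent of $\ell$. Since $S$ is nondecreasing in $\kappa$,
$$\liminf_{\kappa\to\infty}\frac{\log S(\kappa,\Lambda)}{\log\kappa}\ge1-\frac{\omega'}{\omega}.$$
Letting $g\to\infty$ and then $s\to0$ makes $\omega'/\omega\to1/\sqrt\Lambda$. Together with the previous example, this completes the proof of Theorem 1. ∎

**A grid between two cliques.** Take a $q\times q\times q$ grid and two cliques of $q^2$ nodes each, so that $n=\Theta(q^3)$. Join one fixed grid node to one node of each clique, and call those two clique nodes the *ports*. Use simple averaging: each agent keeps weight $1/2$ and divides the rest equally among its neighbors.

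Effective resistances in the three-dimensional grid are bounded uniformly in its size [17, Theorem 6.1], so the same holds for this graph. There are $\Theta(q^4)$ edges, and the commute-time identity shows that all hitting times are $O(q^4)$. By (3), (16) and the triangle inequality, every set $W$ satisfies
$$\sum_{t\ge0}\sum_i\pi_i\big(P^t(i,W)-\pi(W)\big)^2=O\big(\pi(W)^2q^4\big).\tag{18}$$

We have $\pi_i=\Theta(q^{-4})$ on the grid and $\pi_i=\Theta(q^{-2})$ on the cliques. Divide the entries $(i,j)$ in (2) into three classes.

- Unless $i$ is in the grid and $j$ is in a clique, $\pi_j=O(\pi_i)$. By (18) for singletons, these entries contribute $O(q^4)$ in total.
- The entries with $i$ in the grid and $j$ a port contribute $O(q^4)$, again by (18).
- For $i$ in the grid, the entries at the other $2q^2-2$ clique nodes are equal by symmetry. Apply (18) to the complement $W$ of those nodes, for which $\pi(W)=O(1/q)$. These entries also contribute $O(q^4)$.

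Hence $\delta^{\rm uni}_{\rm ss}(P)=O(q)=O(n^{1/3})$.

Now give the edge to the second port weight $\Lambda$, adjusting the self-loops at its ends so that $P'_{ii}=1/2$. A walk started in the grid reaches a port in expected time $O(q^3)$. It reaches the second port first with probability $\Lambda/(1+\Lambda)>1/2$.

During its next $t$ steps, and before leaving the clique, the walk makes $O(1+t/q^2)$ expected visits to the port. Each visit leads out with probability $O(q^{-2})$. The stationary probability of the second clique tends to $1/2$. So, for a small constant $a>0$, large $q$, and all $t\in[aq^4/2,aq^4]$, the probability of being in that clique exceeds its stationary value by a positive constant.

By Cauchy–Schwarz, each grid row of $P'^t-J'$ has squared norm $\Omega(q^{-2})$ at these times. Therefore $\delta^{\rm uni}_{\rm ss}(P')=\Omega(q^2)=\Omega(n^{2/3})$.

**Summary.** In each of these examples $\delta_{\rm ss}$ changes by a bounded factor.

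| Network | Weights multiplied by $\Lambda$ | Growth of $\delta^{\rm uni}_{\rm ss}$ |
|---|---|---|
| Three groups on a line | Those between two of the groups | $\Omega(\kappa^{1/2})$ |
| Line attached to a hub | Those along the line | At least $\kappa^{1-1/\sqrt\Lambda-o(1)}$ |
| Grid between two cliques | One edge | $\Omega(n^{1/3})$, with $\kappa=\Theta(n^{2/3})$ |

## IV. Formation control with perturbed gains

In the formation protocol considered in [1], agents with positions $\mathbf p_i\in\mathbb R^d$ try to realize consistent offsets $\mathbf r_{ij}$ through the update
$$\mathbf p_i(t+1)=\mathbf p_i(t)+\sum_{j\ne i}P_{ij}\big(\mathbf p_j(t)-\mathbf p_i(t)-\mathbf r_{ij}\big)+\mathbf n_i(t).$$
We take $P$ lazy and reversible, and the noises independent with mean zero and covariance $I$. The performance measure ${\rm Form}(P)$ is the limiting mean-square distance, per agent, to the nearest translate of the formation.

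After a fixed configuration in formation is subtracted, each coordinate follows (1). Hence
$${\rm Form}(P)=\frac dn\sum_{t\ge0}\big\|(I-\tfrac1n\mathbf{11}^T)P^t\big\|_F^2.\tag{19}$$
Apart from the factor $d$, this differs from $\delta^{\rm uni}_{\rm ss}$ only in that deviations are measured from the centroid. That difference changes the exponent.

**Theorem 9 (Sensitivity of Formation Control).** *Fix $\Lambda>1$. The supremum of ${\rm Form}(P')/{\rm Form}(P)$, over the same pairs as in the definition of $S(\kappa,\Lambda)$, is $\Theta(\kappa)$ as $\kappa\to\infty$.*

*Proof.* The matrix in (19) has eigenvalues $0$ and $(1-\lambda_l)^t$ for $l\ge2$. Its squared Frobenius norm is at least the sum of their squares, so ${\rm Form}(P)\ge dK/(2n)$. The centroid minimizes the sum of squared deviations, so (2) and (4) give
$${\rm Form}(P')\le d\,\delta^{\rm uni}_{\rm ss}(P')\le d\,\kappa(P')K'/n.$$
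The ratio is therefore at most $2\Lambda^2\kappa$.

For the lower bound, use the three-node skeleton with unit masses and group sizes $(N,1,N)$. Then $\kappa(P)\to N$ as $\epsilon\to0$. The decomposition in Section III gives
$$\lim_{\epsilon\to0}\frac{\epsilon n}{d}\,{\rm Form}(P)=\sum_b\frac1{n_b}\int_0^\infty\min_{y\in\mathbb R}\sum_an_a\big((e^{-t\hat L})_{ab}-y\big)^2dt.$$
The terms $b=1,3$ are $O(1)$. With conductances $(1,1)$, symmetry gives $(e^{-t\hat L})_{12}=(e^{-t\hat L})_{32}$, so the term $b=2$ is also $O(1)$. With conductances $(1,\Lambda)$, that term is at least
$$\frac N2\int_0^\infty\big((e^{-t\hat L'})_{12}-(e^{-t\hat L'})_{32}\big)^2dt.$$
The integral does not depend on $N$. It is positive because the two entries have derivatives $1$ and $\Lambda$ at $t=0$. ∎

## V. Conclusion

For lazy reversible protocols with uncorrelated noises of equal variance, the three performance measures of [1] respond differently to bounded errors in the weights. As powers of $\pi_{\max}/\pi_{\min}$, their worst-case sensitivities have exponent $0$ for the weighted disagreement, $\max\{1/2,1-1/\sqrt\Lambda\}$ for the unweighted disagreement, and $1$ for formation control.

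We have not determined the lower-order factor in Theorem 1. In particular, we do not know whether $S(\kappa,\Lambda)=\Theta(\sqrt\kappa)$ for $1<\Lambda<4$. It would also be interesting to find the exponent when the weight errors are independent and random.
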